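# Limits of Shape-Constrained Regression with Convex and Concave Blocks of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression over a box in fixed dimension $n$. The unknown function is bounded, Lipschitz, convex in some disjoint blocks of variables, and concave in others. Curmei and Hall use constraints of this kind to predict the optimal value of a conic program. For every such pattern and every $1\le p\le\infty$, we determine the $L^p$ metric entropy up to logarithmic factors. In the uniform norm the exponent is $n-s/2$, where $s$ is the total size of the two largest convex and the two largest concave blocks. Thus two blocks of each sign lower the exponent as much as joint convexity does, and further blocks do not lower it at all. In $L^2$ our bounds match up to constants. They give the minimax rate from $m$ observations under Gaussian noise and a design density bounded above and below. For functions convex in each coordinate, this rate is $m^{-4/(n+4)}$ when $n\le4$ and $m^{-3/(n+2)}$ when $n\ge4$. The uniform exponent also governs the number of adaptively chosen exact evaluations needed for uniform approximation. Our upper bounds concern information, not running time.

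**Keywords:** Shape-constrained regression, biconvex functions, saddle functions, metric entropy, minimax rates

**AMS classification:** 62G08, 41A46, 26B25, 90C31

## 1 Introduction

Suppose that a response $Y$ depends on a feature vector $X\in B:=[-1,1]^n$ through an unknown function $f$ of known shape. Curmei and Hall [4] estimate $f$ by polynomials whose shape is certified by sums of squares. They prove that these estimators, the SOSEs, are consistent when $f$ is convex or has bounded derivatives.

Their application to conic programming involves a different kind of knowledge. There, $f$ is convex in one group of variables, concave in a second, and only monotone in the rest. We ask how accurately any estimator can recover $f$ from knowledge of this kind.

**Definition 1 (Pattern).** A *pattern* is a partition of the coordinates into *convex blocks* $I_1^+,I_2^+,\dots$, *concave blocks* $I_1^-,I_2^-,\dots$, and a set $I_0$ of $n_0<n$ *free* coordinates. Each list of blocks is sorted by nonincreasing size and padded with empty sets. We set
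$$\lambda_i:=|I_i^+|+|I_i^-|,\qquad k:=\#\{i:\lambda_i>0\},\qquad \alpha:=\frac{n+n_0}{2}.$$
Thus $k$ is the larger of the number of convex blocks and the number of concave blocks.

**Definition 2 (Class of a pattern).** The class $\mathcal F$ consists of the functions $f:B\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|_1$ that are convex in each $I_i^+$ and concave in each $I_i^-$ when the other coordinates are fixed.

The normalization is harmless. Take any box, finite derivative bounds $K_t^-<K_t^+$ as in [4], and a positive bound on the value at the center. After rescaling the box and subtracting a linear function, the resulting class lies between two positive multiples of $\mathcal F$. Our results therefore also cover monotonicity combined with a Lipschitz bound.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n$, on the exponents of the norms in use, and on the constants in Assumptions 1 and 2. The volume $|S|$ of a set is taken in its own coordinate subspace.

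### 1.1 Literature Review

Three lines of work are close to ours.

The first concerns jointly convex functions. Bronshtein [2] showed that bounded Lipschitz convex functions have uniform entropy of order $\epsilon^{-n/2}$; see [6, 7] for $L^p$ extensions. The corresponding minimax rate is $m^{-4/(n+4)}$ [8], and the extent to which least squares misses it is determined in [10, 15]. Approximation of univariate convex functions from adaptive evaluations is analyzed in [12].

The second concerns partial convexity. Partial conjugation turns a convex-concave function into a convex one [11, Section 33]. For $k=1$, our entropy bounds can be deduced from this and Bronshtein's theorem, so their new content is the case $k\ge2$. Ki and Guntuboyina [9] study a much stronger constraint, total concavity, and note that coordinatewise concavity has received little attention. We know of no earlier sharp entropy exponents for biconvex or coordinatewise convex functions in general dimension.

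The third supplies our tools. Our sections are functional versions of Macbeath regions, whose overlap properties go back to [5]. Counting such regions through their polars is an idea of Arya, da Fonseca and Mount [1]. Maximal functions over sections appear in [3], and Appendix B uses a De Giorgi-type iteration. The passage from entropy to minimax risk is standard [14, 16]. We add a packing estimate that fuses a convex block with a concave one, and a random walk that combines the blocks.

### 1.2 Outline and Contributions

Section 2 gives the entropy exponent of every pattern in every $L^p$ norm and constructs the extremal examples. Section 3 derives the minimax rate, up to constants, under Gaussian noise and a design density bounded above and below. Section 4 treats exact evaluations and the value functions of conic programs. The two lemmas behind the upper bounds are proved in the appendices.

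## 2 Entropy Classification Based on the Block Sizes

### 2.1 The Classification

Let $H_p(\epsilon)$ be the logarithm of the least number of sets of $L^p(B)$-diameter at most $\epsilon$ that cover $\mathcal F$. Define
$$\Gamma(q):=\alpha+\frac12\sum_i\min(q,\lambda_i)-q,\qquad \gamma_p:=\max_{q\in\{0,1,\dots,\lambda_1\}}\frac{\Gamma(q)}{1+q/p}.$$

**Theorem 2.1.** *For every pattern, every $1\le p\le\infty$, and all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-\gamma_p}\le H_p(\epsilon)\le C\epsilon^{-\gamma_p}\log^C(1/\epsilon).$$
*The logarithm can be omitted when $p=2$. When $p=\infty$, its power is at most $n$, and it can be omitted if $\lambda_2=\lambda_3$. Moreover,*
$$\gamma_\infty=n-\frac{\lambda_1+\lambda_2}{2},\qquad \gamma_2=\max\Big\{\alpha,\ \frac{2\alpha+k-2}{3}\Big\}.\tag{1}$$

The table lists some examples with $n_0=0$. Its last column comes from Theorem 3.1.

| Pattern | $\gamma_\infty$ | $\gamma_2$ | Minimax risk |
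|---|---|---|---|
| At most two blocks of each sign | $n/2$ | $n/2$ | $m^{-4/(n+4)}$ |
| $k\ge2$ convex blocks of size $n/k\ge2$ | $n-n/k$ | $n/2$ | $m^{-4/(n+4)}$ |
| $n\ge4$ convex blocks of size one | $n-1$ | $2(n-1)/3$ | $m^{-3/(n+2)}$ |
| $n\ge4$ blocks of size one, half of each sign | $n-2$ | $n/2$ | $m^{-4/(n+4)}$ |

*Remark 2.1.* The last two rows differ only in their signs. The exponents are therefore not determined by which second derivatives are constrained.

### 2.2 The Extremal Examples

**Lemma 2.2.** *Let $q\in\{0,\dots,\lambda_1\}$ and $h\in(0,1]$. There are $M\ge ch^{-\Gamma(q)}$ smooth functions $b_1,\dots,b_M$ with disjoint supports, and a smooth function $f_0$, such that*
$$f_\omega:=f_0+\sum_j\omega_jb_j\in\mathcal F\quad\text{for all }\omega\in\{0,1\}^M.$$
*Moreover, $\|b_j\|_p=c_p\,h^{1+(\Gamma(q)+q)/p}$, with $c_p>0$ independent of $h$ and $j$.*

*Proof.* Write the convex blocks as the left-justified rows of one diagram and the concave blocks as the rows of another. A *column* of either diagram contains at most one coordinate from each block, and all its coordinates have the same sign.

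Exactly $\lambda_i$ columns have height at least $i$. Hence the set $\mathcal P$ of the $q$ tallest columns contains $\kappa:=\sum_i\min(q,\lambda_i)$ coordinates. Let $s_t$ and $s_P$ be the signs of coordinate $t$ and column $P$. Put $\ell_P(x)=\sum_{t\in P}x_t$ and
$$F(x)=\sum_{t\notin I_0}s_tx_t^2+\sum_{P\in\mathcal P}s_P\sqrt{\ell_P(x)^2+h^2}.$$
The Hessian of $F$ within each signed block is diagonal and has the required sign.

Let $r_t=h$ if $t$ is free or lies in a column of $\mathcal P$, and let $r_t=\sqrt h$ otherwise. Consider the boxes with side lengths $r_t$ whose centers $z$ satisfy
$$z_t\in r_t\mathbb Z\cap[-\tfrac12,\tfrac12]\ \text{ for all }t,\qquad \ell_P(z)=0\ \text{ for all }P\in\mathcal P.$$
They have disjoint interiors and volume $h^{\alpha+\kappa/2}=h^{\Gamma(q)+q}$. Each column imposes one linear condition, so there are at least $ch^{-\Gamma(q)}$ boxes.

Fix a nonzero smooth $\chi$ supported in $(-\frac12,\frac12)$. On each box, place the bump $c_1h\prod_t\chi((x_t-z_t)/r_t)$.

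On these boxes $|\ell_P|\le nh$, so $s_t\partial_t^2F\ge ch/r_t^2$ for every $t\notin I_0$. The $(t,t')$ entry of the Hessian of a bump is at most $Cc_1h/(r_tr_{t'})$ in absolute value. For small $c_1$, adding any set of bumps therefore preserves the sign of every block Hessian. All values and first derivatives are bounded by $C$. Multiplying $F$ and the bumps by a small constant completes the proof. □

### 2.3 Matching Upper Bounds

Let $\pi$ be the coordinatewise projection of $\mathbb R^n$ onto $B$, and let $B'=[-2,2]^n$. Put $\Lambda_\infty(h)=1$ if $\lambda_2=\lambda_3$, and $\Lambda_\infty(h)=\log^n(2/h)$ otherwise.

**Lemma 2.3.** *For every $f\in\mathcal F$ and $h\in(0,1]$, there is a set $Z\subset B$ of at most $Ch^{-\gamma_\infty}\Lambda_\infty(h)$ points with the following property. If $g,g'\in\mathcal F$ are within uniform distance $h$ of $f$, then*
$$\|g-g'\|_\infty\le\max_Z|g-g'|+h/4.$$

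**Lemma 2.4.** *Let $1<p<\infty$ and $\epsilon\in(0,1]$, and measure distances by $\|(g-g')\circ\pi\|_{L^p(B')}$. Every subset of $\mathcal F$ of diameter at most $\epsilon$ splits into at most $\exp(C\epsilon^{-\gamma_p}\Lambda^C)$ sets of diameter at most $\epsilon/2$. Here $\Lambda=1$ if $p=2$, and $\Lambda=\log(e/\epsilon)$ otherwise.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 2.1.* The function $\Gamma$ is maximal at $q=\lambda_2$, which gives the formula for $\gamma_\infty$. For $p=2$, the terms $q=0,1$ are those in (1). The other terms are smaller than $\alpha$, because $\Gamma(q)<2\alpha$.

For the lower bound, apply Lemma 2.2 with a maximizing $q$. By the Varshamov–Gilbert bound [14, Lemma 2.9], if $M\ge8$ there are $2^{M/8}$ vectors $\omega$ at mutual Hamming distance at least $M/8$. The corresponding $f_\omega$ are $ch^{1+q/p}$-separated in $L^p$. Choose $h$ so that this separation is $2\epsilon$.

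For the upper bound, start from a finite cover of $\mathcal F$, which exists by the Arzelà–Ascoli theorem, and halve the diameters repeatedly. For $1<p<\infty$, each halving is given by Lemma 2.4. For $p=\infty$, apply Lemma 2.3 to one member of a set of diameter at most $h$. Then divide the range of values at each point of $Z$ into four intervals of length $h/4$. This gives at most $4^{\#Z}$ sets of diameter at most $h/2$. In both cases, the bounds on the logarithms sum geometrically.

Finally, $\Gamma(q)\le\alpha+q(k-2)/2$ and $k\le2\alpha$. Hence $\gamma_p=\alpha$ for all $p\ge1$ close to $1$, and the case $p=1$ follows from Hölder's inequality. □

*Remark 2.2.* We do not know whether the remaining logarithms are ever necessary.

## 3 Minimax Rates of Estimation

We make two assumptions on the data.

**Assumption 1.** The vectors $X_1,\dots,X_m$ are iid, with a density on $B$ bounded above and below by positive constants.

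**Assumption 2.** We have $Y_i=f(X_i)+\nu_i$ with $f\in\mathcal F$. The $\nu_i$ are iid $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the $X_i$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for every pattern,*
$$c\,m^{-\rho}\le\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\le Cm^{-\rho},\qquad \rho=\min\Big\{\frac4{4+n+n_0},\ \frac6{4+n+n_0+k}\Big\}.$$

*Proof.* For the lower bound, apply Lemma 2.2 with $q\in\{0,1\}$ and $h=m^{-1/(2+\Gamma(q)+q)}$. If $\omega$ and $\omega'$ differ in one entry, the Kullback–Leibler divergence between the laws of the data is at most $Cm\|b_1\|_2^2\le C$. By Assouad's lemma [14, Theorem 2.12], every estimator of $\omega$ then has worst-case expected Hamming error at least $cM$. The risk is thus at least $cM\|b_1\|_2^2\ge ch^{2+q}$. The two values of $q$ give the two terms in $\rho$.

For the upper bound, let $\hat f$ be the least squares estimator over an $\epsilon$-net $G\subset\mathcal F$ with $\log\#G\le C\epsilon^{-\gamma_2}$. It minimizes
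$$Z_g=\sum_i\big[(Y_i-g(X_i))^2-\nu_i^2\big].$$
With $t=1/(4\sigma^2)$, and since $|g-f|\le2$,
$$Ee^{-tZ_g}=\big(Ee^{-(g-f)^2(X_1)/(8\sigma^2)}\big)^m\le e^{-cm\|g-f\|_2^2}.$$
Summing over $g$ gives $E\exp(cm\|\hat f-f\|_2^2-tZ_{\hat f})\le\#G$. By Jensen's inequality,
$$cm\,E\|\hat f-f\|_2^2\le\log\#G+t\min_gEZ_g\le C\epsilon^{-\gamma_2}+Cm\epsilon^2.$$
Take $\epsilon=m^{-1/(2+\gamma_2)}$ and note that $\rho=2/(2+\gamma_2)$. □

*Remark 3.1.* The hard functions are smooth, as required by the consistency theorems of [4]. The lower bound applies to the SOSEs with any data-dependent choice of degrees. We do not claim that the SOSEs attain it.

## 4 Application to Predicting the Optimal Value of a Conic Program

In [4, Section 5.1], each response is obtained by solving an optimization problem, so there is no noise. Let $Q(\epsilon)$ be the least number of adaptively chosen evaluations that suffice to approximate every $f\in\mathcal F$ to uniform error $\epsilon$.

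**Theorem 4.1.** *For every pattern and all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-\gamma_\infty}\le Q(\epsilon)\le C\epsilon^{-\gamma_\infty}\Lambda_\infty(\epsilon).$$
*The lower bound also holds for randomized algorithms that succeed with probability $2/3$, even if $f$ is smooth and each evaluation returns all its derivatives.*

*Proof.* Apply Lemma 2.2 with $q=\lambda_2$ and $h=C\epsilon$, so that $\|b_j\|_\infty>2\epsilon$. Draw $\omega$ uniformly. After fewer than $M$ evaluations, some support has not been visited, and its bit is still uniform. The algorithm therefore succeeds with probability at most $1/2$.

For the upper bound, first evaluate on a fixed grid, so that the functions in $\mathcal F$ consistent with the answers form a set of diameter at most $1$. Whenever this diameter is at most $h$, pick a consistent function and evaluate on its set $Z$ from Lemma 2.3. The diameter drops to at most $h/4$, and the costs sum geometrically. □

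Curmei and Hall show that, under strong duality, $v(b,c)=\inf\{\langle c,w\rangle: b-Aw\in\mathcal K\}$ is convex in $b$ and concave in $c$ [4, Proposition 5.1]. The next statement shows that every function in the convex-concave class arises in this way. It is a form of Rockafellar's correspondence [11, Section 33].

**Proposition 4.2.** *Let the pattern consist of one convex block $x$ and one concave block $y$. For every $f\in\mathcal F$, there are a proper cone $\mathcal K$ and a matrix $A$ such that, for all $(x,y)\in B$, strong duality holds and*
$$v\big((1,x,0,0),(y,1)\big)=f(x,y).$$

*Proof.* The function $f(\pi x,y)+\|x-\pi x\|_1$ is convex in $x$ (see Appendix A.1). Hence
$$G(x,w)=\max_{\|y\|_\infty\le1}\big[f(\pi x,y)+\|x-\pi x\|_1-\langle y,w\rangle\big]$$
is jointly convex. Let $\mathcal K$ be the cone generated by
$$\{(1,x,w,t):\|x\|_\infty\le2,\ \|w\|_\infty\le1,\ G(x,w)\le t\le n+2\},$$
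and let $A(w,t)=-(0,0,w,t)$. This cone is proper, and the program is strictly feasible.

Its value is $\min_{\|w\|_\infty\le1}[\langle y,w\rangle+G(x,w)]$, which is at least $f(x,y)$. Equality holds at a supergradient $w$ of $f(x,\cdot)$ at $y$. The Lipschitz bound provides one with $\|w\|_\infty\le1$. □

Thus, to predict bounded Lipschitz value functions with $n$ parameters in $(b,c)$ from solver outputs alone, order $\epsilon^{-n/2}$ solves are sufficient and, in the worst case, necessary.

The inventory example of [4, Proposition 5.2] has a convex block of size one, a concave block of size two, and two variables that are only monotone. With finite derivative bounds, the optimal guarantees for this shape class are of order $\epsilon^{-7/2}$ solves and $m^{-4/11}$ risk. A better guarantee must use more about the model than these constraints.

## A Sections and a Random Walk

Fix $f\in\mathcal F$ and let $\Omega=[-3,3]^n$. No constant below depends on $f$, on $h\in(0,1]$, or on the step size $\theta$.

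### A.1 Sections

Extend $f$ to $\mathbb R^n$ by
$$f^\sharp(x)=f(\pi x)+\sum_{t\notin I_0}s_t\big(|x_t-(\pi x)_t|+x_t^2\big).$$
If $\varphi$ is convex and $1$-Lipschitz for $\|\cdot\|_1$ on a cube, then
$$\varphi(\pi x)+\|x-\pi x\|_1=\min_w\big[\varphi(w)+\|x-w\|_1\big],$$
where $w$ ranges over the cube. This function is convex and $1$-Lipschitz. Hence $f^\sharp$ follows the pattern on all of $\mathbb R^n$. For $g\in\mathcal F$, we write
$$u=g^\sharp-f^\sharp=(g-f)\circ\pi.$$

For a block $J$ of sign $s$, define the *section*
$$S_J(z,h)=\{v\in\mathbb R^J: s[f^\sharp(z+v)+f^\sharp(z-v)-2f^\sharp(z)]\le h\}.$$
It is a symmetric convex body that increases with $h$. The signed second difference lies between $2\|v\|_2^2$ and $2\|v\|_1+2\|v\|_2^2$, so
$$\{\|v\|_1\le h/4\}\subset S_J(z,h)\subset\{\|v\|_2\le\sqrt h\}.\tag{2}$$
For the free coordinates, put $S_{I_0}(z,h)=[-h,h]^{I_0}$.

Let $P_{J,\theta,h}w(z)$ be the average of $w$ over $z+\theta S_J(z,h)$. Let $M_{J,\theta}w=\sup_hP_{J,\theta,h}|w|$, with the supremum taken over dyadic $h\le1$.

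**Lemma A.1.** *Let $J$ be a block or $I_0$, write $S(z)=S_J(z,h)$, and let $0<\theta\le1/8$.*

*(i) If $v\in S(z)/8$, then $S(z)\subset4S(z+v)$ and $S(z+v)\subset4S(z)$.*

*(ii) For $w\ge0$, we have $\int P_{J,\theta,h}w\le C\int w$.*

*(iii) The operator $M_{J,\theta}$ is bounded on $L^r(\mathbb R^n)$ for $1<r\le\infty$.*

*(iv) If $\theta\le1/16$ and $v\in\theta S(z)$, then*
$$|u(z+v)-u(z)|\le C\theta\big(h+P_{J,1/8,h}|u|(z)\big).$$

*Proof.* For $J=I_0$, part (i) is trivial and (iv) follows from the Lipschitz bound. Otherwise, by symmetry, assume $s=+1$. Let $\ell$ be an affine function supporting $f^\sharp$ at $z$ on the slice $z+\mathbb R^J$. Then $0\le f^\sharp-\ell\le h$ on $z+S(z)$.

(i) For $v,w\in S(z)/2$, the second difference at $z+v$ with step $w$ is at most $2h$. By convexity, $w/2\in S(z+v)$. Thus $S(z)\subset4S(z+v)$. If $v\in S(z)/8$, it follows that $-v\in S(z+v)/2$, and we can exchange the two points.

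(ii) If $z'\in z+\theta S(z)$, then (i) gives $z\in z'+4\theta S(z')$ and $|S(z)|\ge4^{-n}|S(z')|$. Fubini's theorem gives the claim with $C=16^n$.

(iii) Suppose that $z+\theta S_J(z,h)$ and $z'+\theta S_J(z',h')$ meet at $y$, with $h'\le h$. By (i),
$$S_J(z',h')\subset4S_J(y,h)\subset16S_J(z,h).$$
The second set therefore lies in $z+33\theta S_J(z,h)$. The Vitali covering argument gives a weak $(1,1)$ bound on each slice. Marcinkiewicz interpolation and Fubini's theorem give (iii).

(iv) Put $K=S(z)/8$ and $\psi(w)=(g^\sharp-\ell)(z+w)$. This function is convex, and the average of $|\psi|$ over $K$ is at most $\mu:=h+P_{J,1/8,h}|u|(z)$.

For $w\in K/2$, Jensen's inequality on $w+K/2$ gives $\psi(w)\le2^n\mu$. Averaging $\psi(0)\ge2\psi(w/2)-\psi(w)$ over $w\in K$ gives $\psi(0)\ge-C\mu$. By convexity, $\psi(\pm v)-\psi(0)\le C\theta\mu$. These two differences have nonnegative sum, so $|\psi(v)-\psi(0)|\le C\theta\mu$. Finally, $0\le(f^\sharp-\ell)(z+v)\le\theta h$. □

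### A.2 Fusing a convex block with a concave block

For $i\le k$, define
$$a_i(z,h)=\frac{h^{\lambda_i/2}}{|S_{I_i^+}(z,h)|\,|S_{I_i^-}(z,h)|},$$
where an empty block contributes a factor $1$. By (2),
$$c\le a_i(z,h)\le Ch^{-\lambda_i/2}.\tag{3}$$

**Lemma A.2.** *(i) For every $h$, we have $\int_\Omega a_i(z,h)^2\,dz\le C$.*

*(ii) Let $w$ be a positive nondecreasing function on a finite set of scales $h$. With $\max\emptyset=0$,*
$$\int_\Omega\max\{w(h):a_i(z,h)^2\ge w(h)\}\,dz\le C.$$

*Proof.* It suffices to work on a slice where the coordinates outside $I_i^+\cup I_i^-$ are fixed. There $f^\sharp=\varphi(x,y)$ is convex in $x$ and concave in $y$. Write $z=(x,y)$, let $S^\pm$ be the two sections at $(z,h)$, and put $S(z,h)=S^+\times S^-$. We denote gauges by $\|\cdot\|_{S^\pm}$ and polars by $(S^\pm)^\circ$.

*Step 1: a set of slopes for each pair $(z,h)$.* Consider the $h$-subdifferential
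$$A=\{\xi:\varphi(x+v,y)\ge\varphi(x,y)+\langle\xi,v\rangle-h\ \text{ for all }v\}.$$
For $z\in\Omega$, it lies in a fixed ball. By [11, Section 23], its support function is
$$\sigma_A(v)=\inf_{t>0}\frac{\varphi(x+tv,y)-\varphi(x,y)+h}{t}.$$

Let $v$ be on the boundary of $S^+$. Subtracting a supporting affine function only translates $A$, so we may assume $\varphi(\cdot,y)\ge0=\varphi(x,y)$. After possibly replacing $v$ by $-v$, we have $\varphi(x+v,y)\ge h/2$. Considering $t\le1$ and $t\ge1$ separately gives $\sigma_A(v)\ge h/2$. Also $\sigma_A(-v)\ge0$. Hence
$$A-A\supset\tfrac h2(S^+)^\circ.$$

A convex body $K\subset\mathbb R^d$ with centroid $0$ satisfies $-K\subset dK$ [13]. So $A\supset\xi_0+2\eta h(S^+)^\circ$, where $\xi_0$ is the centroid of $A$ and $\eta=1/(4n+4)$.

Put $D^+=\xi_0+\eta h(S^+)^\circ$. Define $D^-$ in the same way from the $h$-superdifferential in $y$, and let $D(z,h)=D^+\times D^-$. Every $(\xi,\zeta)\in D(z,h)$ satisfies, for all $x'$ and $y'$,
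$$\begin{aligned}\varphi(x',y)&\ge\varphi(x,y)+\langle\xi,x'-x\rangle+\eta h\|x'-x\|_{S^+}-h,\\ \varphi(x,y')&\le\varphi(x,y)+\langle\zeta,y'-y\rangle-\eta h\|y'-y\|_{S^-}+h.\end{aligned}\tag{4}$$
By John's theorem, symmetric convex bodies satisfy $|K||K^\circ|\ge c$. Therefore
$$|D(z,h)|\ge\frac{ch^{\lambda_i}}{|S(z,h)|}=c\,a_i(z,h)^2\,|S(z,h)|.\tag{5}$$

*Step 2: points that share a slope are close.* Suppose that $D(z,h)$ meets $D(z',h')$, where $z'=(x',y')$ and $h'\le h$. Subtract a linear function so that $0$ is a common slope. By (4) at $z$,
$$\varphi(x',y)-\varphi(x,y')\ge\eta h\big(\|x'-x\|_{S^+}+\|y'-y\|_{S^-}\big)-2h.$$
By (4) at $z'$, the same difference is at most $2h'$. This is where opposite signs are needed. We conclude that
$$z'\in z+(4/\eta)S(z,h).\tag{6}$$

*Step 3: greedy selection.* For (ii), go through the scales in decreasing order. At each scale, select a maximal collection of pairs $(z,h)$ with $a_i(z,h)^2\ge w(h)$, subject to all selected sets $D$ being disjoint. The selected family $(z_j,h_j)$ is finite, because at each scale these sets lie in a fixed ball and have volume bounded below.

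By (6), a point where the integrand equals $w(h)$ lies in $z_j+(4/\eta)S(z_j,h_j)$ for some $j$ with $h_j\ge h$. By (5), the integral over the slice is at most
$$C\sum_jw(h_j)|S(z_j,h_j)|\le C\sum_j|D(z_j,h_j)|\le C.$$

For (i), keep $h$ fixed and select in decreasing order of $\lfloor\log_2a_i(z,h)\rfloor$. Each $z$ is then covered by a dilated section whose center satisfies $a_i(z_j,h)\ge a_i(z,h)/2$. The same sum bounds the integral. □

### A.3 The walk

List the nonempty sets among $I_0,I_1^+,I_1^-,I_2^+,I_2^-,\dots$, in this order, as $J_1,\dots,J_N$. Let $\theta\le1/16$. The *$(\theta,h)$-walk* from $z_0$ chooses $z_j$ uniformly in $z_{j-1}+\theta S_{J_j}(z_{j-1},h)$ for $j=1,\dots,N$.

Each coordinate changes once, by at most $\theta$. Hence $z_0$ and $z_N$ determine the whole path. Let $y_i$ be the position between the steps in $I_i^+$ and $I_i^-$, where a step in an empty block does nothing.

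**Lemma A.3.** *(i) If $z_0$ is uniform on a set $R$ of finite positive volume, then every $z_j$ has density at most $C/|R|$.*

*(ii) Given $z_0$, the density of $z_N$ at the endpoint of a path is at most*
$$C\theta^{-n}h^{-\alpha}\prod_{i\le k}a_i(y_i,h).$$

*Proof.* Part (i) follows from Lemma A.1(ii). The density in (ii) equals $\theta^{-n}\prod_j|S_{J_j}(z_{j-1},h)|^{-1}$. The section for $I_i^-$ is taken at $y_i$. By Lemma A.1(i), the section for $I_i^+$ can be moved to $y_i$ at the cost of a constant factor. Finally, $n_0+\frac12\sum_i\lambda_i=\alpha$. □

## B Proof of Lemma 2.3

Write $\gamma=\gamma_\infty=\alpha+\frac12\sum_{i\ge3}\lambda_i$. A *move of length $\theta$* goes from a point $x$ to a point of $x+\theta S_J(x,h)$, for some $J$. Let $R_r(z)$ be the set of points reachable from $z$ by finitely many moves of total length at most $r$. It is $\sigma$-compact, hence measurable.

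By Lemma A.1(iv), we can fix a constant $\delta\le1/16$ such that
$$|u(z')-u(z)|\le h/16\quad\text{whenever }\|u\|_\infty\le h\text{ and }z'\in R_\delta(z).\tag{7}$$
We claim that, for every $z\in B$,
$$W:=h^{-\gamma}\int_{R_\delta(z)}\sum_ia_i(x,h)^2\,dx\ \ge\ \frac{c}{\Lambda_\infty(h)}.\tag{8}$$

The claim implies the lemma. Choose a maximal $Z\subset B$ for which the sets $R_\delta(z)$, $z\in Z$, are disjoint. These sets lie in $\Omega$, so (8) and Lemma A.2(i) give $\#Z\le Ch^{-\gamma}\Lambda_\infty(h)$. For every $z\in B$, the set $R_\delta(z)$ meets $R_\delta(z^*)$ for some $z^*\in Z$. By (7), both $g-f$ and $g'-f$ change by at most $h/8$ between $z$ and $z^*$, as required.

It remains to prove (8).

*Step 1: a growth inequality.* Put $V(r)=h^{-\gamma}|R_r(z)|$. A $(\theta,h)$-walk that starts in $R_r(z)$ stays in $R_{r+n\theta}(z)$. In particular, Lemma A.3(ii) and (3) give $|R_{\delta/2}(z)|\ge ch^n$.

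Let $\delta/2\le r<r+n\theta\le\delta$, and start the walk uniformly on $R_r(z)$. By Lemma A.3(i),
$$E\sum_ia_i(y_i,h)^2\le CW/V(r).$$
So, with probability at least $1/2$, all the $a_i(y_i,h)$ are at most $t:=(2CW/V(r))^{1/2}$. By (3), $t\ge c$.

On these paths, bound $a_i$ by $t$ for $i\le l$ and by (3) for $i>l$. For each $l\in\{1,2,3\}$, the density in Lemma A.3(ii) is then at most
$$C\theta^{-n}\,t^l\,h^{-\alpha-\frac12\sum_{i>l}\lambda_i}.$$
These paths carry probability at least $1/2$ into $R_{r+n\theta}(z)$. Therefore
$$V(r+n\theta)\ge c\theta^n\max\Big\{h^{\lambda_2/2}\Big(\frac{V(r)}W\Big)^{1/2},\ \frac{V(r)}W,\ h^{-\lambda_3/2}\Big(\frac{V(r)}W\Big)^{3/2}\Big\}.\tag{9}$$

*Step 2: arbitrary patterns.* Take $L=\lceil C\log(2/h)\rceil$ and $\theta=\delta/(2nL)$. If $W\le c\theta^n/2$, the middle term in (9) doubles the volume $L$ times between the radii $\delta/2$ and $\delta$. For large $C$ this is impossible, since the volume stays between $ch^n$ and $6^n$. Hence $W\ge c/\log^n(2/h)$.

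*Step 3: patterns with $\lambda_2=\lambda_3$.* For $j\in\mathbb Z$, set
$$\theta_j=\frac{\delta\,2^{-|j|}}{6n},\qquad r_j=\frac\delta2+n\sum_{i<j}\theta_i,\qquad e_j=\log_2\frac{V(r_j)}{h^{\lambda_2}W}.$$
Since $\delta/2\le r_j\le\delta$, the sequence $(e_j)$ is bounded. If $W$ is below a sufficiently small constant, the first and third terms in (9) give
$$e_{j+1}\ge3n-n|j|+\max\{e_j/2,\ 3e_j/2\}.$$
Iterating the first alternative from $-\infty$ gives
$$e_0\ge\sum_{i\ge1}2^{1-i}(3n-ni)=2n.$$
The second alternative then gives $e_j\ge2n(j+1)$ for all $j\ge0$, by induction. This contradicts boundedness, so $W\ge c$. □

## C Proof of Lemma 2.4

Fix $f$ in the given subset. For every $g$ in that subset, $u=u\circ\pi$ implies
$$\|u\|_{L^p(\Omega)}\le2^{n/p}\|u\|_{L^p(B')}\le C\epsilon.$$
We approximate $u$ by its average over a walk whose scale depends on the starting point. All scales in this appendix are dyadic.

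### C.1 Choosing the scale

Let $\tau=C_0\epsilon^{-p-\gamma_p}$, with $C_0$ a large constant, and let $h_0=\tau^{-1/(p+\alpha)}\le\epsilon$. Call a path of the $(\theta,h)$-walk *heavy* if
$$h^{-\alpha}\prod_ia_i(y_i,h)>\tau h^p.$$
For $z\in B'$, let $h(z)$ be the smallest scale in $[h_0,1]$ at which the walk from $z$ is heavy with probability at most $1/2$. This scale exists because, by (3), no path is heavy at $h=1$.

**Lemma C.1.** *We have $\int_{B'}h(z)^p\,dz\le C\epsilon^p\Lambda$.*

*Proof.* Let $p_h$ be the probability of a heavy path when $z_0$ is uniform on $B'$. If $h(z)\ge2h_0$, then the scale $h(z)/2$ was rejected at $z$. Markov's inequality therefore gives
$$\int_{B'}h(z)^p\,dz\le Ch_0^p+C\sum_{h_0\le h<1}h^pp_h.\tag{10}$$
Lemmas A.2(i) and A.3(i) give
$$\Pr\big(a_i(y_i,h)^2\ge t\big)\le C/t.\tag{11}$$

*General $p$.* The scales $h\le\epsilon$ contribute at most $C\epsilon^p$ to (10). For $\epsilon<h<1$, define the real number $q>0$ by $h^{p+q}=\epsilon^p$.

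The function $\Gamma$ is piecewise linear with integer breakpoints and decreases after $\lambda_1$. Hence $\Gamma(q)\le\gamma_p(1+q/p)$. If $a_i(y_i,h)^2\le h^{-q}$ for all $i$, then (3) gives
$$h^{-\alpha}\prod_ia_i\le Ch^{-\Gamma(q)-q}\le Ch^{-q}\epsilon^{-\gamma_p}\le\tau h^p.$$
By (11), $h^pp_h\le Ch^{p+q}=C\epsilon^p$. Summing over the $O(\log(e/\epsilon))$ scales proves the claim for $p\ne2$.

*The case $p=2$.* Since $\rho=2/(2+\gamma_2)$, it suffices to bound (10) by $C\tau^{-\rho}$. On a heavy path, some $a_i(y_i,h)^2$ is at least
$$w(h):=(h/h_0)^{2(2+\alpha)/k}.$$
The function $w$ grows geometrically along the scales, so any sum of its values at distinct scales is at most $C$ times the largest. Lemmas A.2(ii) and A.3(i) therefore give
$$\sum_hw(h)p_h\le C.\tag{12}$$

If $k\le2+\alpha$, then $h^2\le h_0^2w(h)$ for $h\ge h_0$. So (10) is at most $Ch_0^2=C\tau^{-\rho}$.

Now let $k>2+\alpha$. Put $\beta=2+\alpha+k/2$ and $h_1=\tau^{-1/\beta}$. Then $w(h_1)=1/h_1$ and $h_0^2\le h_1^3=\tau^{-\rho}$. The ratio $h^2/w(h)$ is increasing, so by (12) the scales $h\le Ch_1$ contribute at most $Ch_1^3$.

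For larger scales, let $l=\#\{i:\lambda_i\ge2\}$. Applying (3) to the $k-l$ indices with $\lambda_i=1$ shows that a heavy path satisfies
$$\prod_{i\le l}a_i(y_i,h)\ge c\,h^{-l/2}(h/h_1)^\beta.$$
If $l=0$, this forces $h\le Ch_1$. If $l\ge1$, then (11) gives
$$h^2p_h\le Ch_1^3(h/h_1)^{3-2\beta/l}.$$
Since $2\alpha\ge n\ge k+l$, we have $2\beta\ge4+2k+l>3l$. The sum over $h>h_1$ is thus geometric and at most $Ch_1^3$. □

### C.2 Covering

For $z\in B'$, let $Tw(z)$ be the expectation of $w(z_N)$ for the $(\theta,h(z))$-walk from $z$, conditioned on the path not being heavy. Take $\theta=c/\Lambda$. We establish three properties of $T$.

First, $|Tw|\le2M_{J_1,\theta}\cdots M_{J_N,\theta}(w1_\Omega)$. By Lemma A.1(iii), $T$ maps $L^r(\Omega)$ to $L^r(B')$ with norm at most $C$, for $1<r\le\infty$.

Second, applying Lemma A.1(iv) at each step of the walk gives
$$|u-Tu|(z)\le C\theta\Big(h(z)+\sum_jM_{J_1,\theta}\cdots M_{J_{j-1},\theta}M_{J_j,1/8}(u1_\Omega)(z)\Big).$$
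By Lemmas A.1(iii) and C.1, a small enough constant in $\theta$ ensures that
$$\|u-Tu\|_{L^p(B')}\le\epsilon/8.\tag{13}$$

Third, the kernel of $T$ at $z$ is a probability density. By Lemma A.3(ii), it is bounded by $C\theta^{-n}\tau h(z)^p$. The Hilbert–Schmidt norm of $T$ therefore satisfies
$$\|T\|_{HS}^2\le C\theta^{-n}\tau\int_{B'}h(z)^p\,dz\le C\Lambda^{n+1}\epsilon^{-\gamma_p}.$$

For $0<\eta<1$, at most $16\eta^{-2}\|T\|_{HS}^2$ singular values of $T$ exceed $\eta/4$. Cover the corresponding finite-dimensional ball by the usual volume argument. It follows that the image under $T$ of an $L^2$-ball of radius $b$ splits into at most
$$\exp\big(C\eta^{-2}\log(2/\eta)\,\Lambda^{n+1}\epsilon^{-\gamma_p}\big)\tag{14}$$
sets of $L^2$-diameter at most $\eta b$.

By (13), it suffices to split the functions $Tu$ into sets of $L^p$-diameter at most $\epsilon/4$. For $p=2$, this follows from (14) with $b=C\epsilon$ and a constant $\eta$.

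For $p\ne2$, write $u=u_*+\sum_tu_t$ on $\Omega$. Here $u_t=u\,1_{\{t/2<|u|\le t\}}$, the index $t$ ranges over $O(\Lambda)$ dyadic levels, and $|u_*|\le c\epsilon$. Chebyshev's inequality gives, for every $r\ge1$,
$$\|u_t\|_r\le Cb_{t,r},\qquad b_{t,r}:=t(\epsilon/t)^{p/r}.$$
Choose $r\in(1,\infty]$ and $\vartheta\in(0,1)$ with $1/p=\vartheta/2+(1-\vartheta)/r$. Apply (14) at each level with radius $Cb_{t,2}$. Group together the functions $u$ whose images $Tu_t$ fall in the same set at every level.

For $u,u'$ in one group, Hölder's inequality and the $L^r$ bound on $T$ give
$$\|Tu_t-Tu_t'\|_p\le C(\eta b_{t,2})^\vartheta b_{t,r}^{1-\vartheta}=C\eta^\vartheta\epsilon.$$
Also, $|Tu_*-Tu'_*|\le2c\epsilon$. Taking $\eta=(c/\Lambda)^{1/\vartheta}$ and summing over the levels gives $\|Tu-Tu'\|_p\le\epsilon/4$. By (14), the number of groups is at most $\exp(C\epsilon^{-\gamma_p}\Lambda^C)$. □
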